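# Sharp Rates for Empirical Optimal Transport with Dependent Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent samples of size $n$ from two measures on the unit ball of $\mathbb R^d$, $d\ge5$, the plug-in estimator of $W_p^p$ has worst-case error of order $n^{-(p\wedge2)/d}$. Manole and Niles-Weed left open whether dependence between the samples can improve this rate. We settle the question for the plug-in estimator, for all $p\ge1$ and $d\geq5$, when one sample is drawn from each of several measures and is reused in every comparison. The joint law of the samples may be chosen with full knowledge of the measures. If each sample must be i.i.d., the best worst-case error has order $n^{-1/2}$ for two measures and $n^{-(p\wedge2)/d}$ for three or more. If each point need only have the correct marginal law, it has order $n^{-1}$ for two or three measures and $n^{-(p\wedge2)/d}$ for four or more. For a general connected graph of comparisons, the two thresholds are its first and its second cycle. The obstruction is the holonomy of optimal transport maps. For $p>1$, we use rotations with a spectral gap to construct four fixed bounded densities for which no unbiased $n$-point discretization, even a weighted one, improves on $n^{-2/d}$.

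## 1. Introduction

Optimal transport costs are often evaluated by replacing each measure with a sample. In simulation studies, one is free to make these samples dependent. Common random numbers, antithetic variables, stratification and randomized quasi-Monte Carlo all use this freedom, while giving each point its correct law. This paper determines how much such dependence can improve the empirical optimal transport cost.

For compactly supported probability measures $\mu,\nu$ on $\mathbb R^d$, let
$$\mathcal T_c(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi ,$$
where $\Pi(\mu,\nu)$ is the set of couplings. The cost $c_p(x,y)=\|x-y\|^p$, $p\ge1$, gives $\mathcal T_{c_p}=W_p^p$. We assume $d\ge5$ throughout. Manole and Niles-Weed (2024, Corollary 3) showed that the empirical measures of i.i.d. samples from measures on a fixed ball satisfy
$$\mathbb E\big|W_p^p(\mu_n,\nu_n)-W_p^p(\mu,\nu)\big|\lesssim n^{-(p\wedge2)/d}.\tag{1}$$
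This holds under any dependence between the two samples. Their lower bounds assume independence, and their Section 4 raises the possibility that suitable dependence gives a better rate.

For a single pair it does. If the pairs $(X_i,Y_i)$ are drawn from an optimal coupling, the plug-in estimator is a sample mean. The problem becomes substantial when a sample must serve in more than one comparison, as it does in a matrix of pairwise distances.

Let $G=(V,E)$ be a connected simple graph with $k\ge2$ vertices, and let $(\mu^v)_{v\in V}$ be probability measures. We consider three kinds of discretization.

- A *design* of size $n$ is a random array $(X_i^v)_{i\le n,\,v\in V}$ with $X_i^v\sim\mu^v$. We set $\mu_n^v=\frac1n\sum_i\delta_{X_i^v}$.
- An *i.i.d. design* is a design in which $X_1^v,\dots,X_n^v$ are independent for each fixed $v$. Dependence across vertices is unrestricted.
- A *weighted design* is any family of random probability measures $\mu_n^v$, each with at most $n$ atoms, such that $\mathbb E\mu_n^v=\mu^v$. This class contains the other two.

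The error of a design is
$$\Delta_n=\sum_{uv\in E}\mathbb E\big|\mathcal T_c(\mu_n^u,\mu_n^v)-\mathcal T_c(\mu^u,\mu^v)\big| .$$

### 1.1. Example: Rotating Pairs of Atoms

Let $c=c_p$, and let $G$ be a cycle of length $\ell\ge3$. Put $u_j=\cos(j\pi/\ell)e_1+\sin(j\pi/\ell)e_2$. Choose points $a_1,\dots,a_n$ at mutual distance at least $10\eta$, and let $\mu^j$ be uniform on the $2n$ points $a_i\pm\eta u_j$. These fit in the unit ball for some $\eta\asymp n^{-1/d}$. Since $u_\ell=-u_0$, we have $\mu^\ell=\mu^0$.

Call a step from $a_i\pm\eta u_j$ to $a_i\pm\eta u_{j+1}$, with equal signs, *short*. It has length $2\eta\sin(\pi/2\ell)$. Every other step between the two supports has length at least $2\eta\cos(\pi/2\ell)$, and so costs an extra amount $\gtrsim\eta^p$. The short steps therefore form the optimal map. Following them once around the cycle gives the map $S$ which exchanges $a_i+\eta u_0$ and $a_i-\eta u_0$.

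Now glue optimal couplings of the empirical measures around the cycle. Mass starting at $X_i^0$ must finish in the support of $\mu_n^0$. Unless $S(X_i^0)$ is a sample point, one of its steps is not short. Every i.i.d. design thus satisfies
$$\Delta_n\gtrsim\eta^p\Big(1-\frac1{2n}\Big)^{n-1}\gtrsim n^{-p/d}.\tag{2}$$
If dependence within samples is allowed and $n$ is even, we may instead draw $n/2$ random centers and use both atoms at each center. The error is then zero.

Both observations reflect general facts. An i.i.d. sample cannot be nearly invariant under a nontrivial map $S$, whereas a dependent sample can. We shall see that no sample need be nearly invariant under two maps at once.

### 1.2. Our Contributions

For $c=c_p$, define
$$R_n(G)=\sup_{(\mu^v)}\ \inf_{\text{designs}}\Delta_n,\qquad R_n^{\rm iid}(G)=\sup_{(\mu^v)}\ \inf_{\text{i.i.d. designs}}\Delta_n,$$
where the suprema run over families supported in the unit ball. The design is chosen after the measures.

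**Theorem 1.** *Let $d\ge5$ and $p\ge1$. With constants depending only on $d,p,G$,*
$$R_n^{\rm iid}(G)\asymp\begin{cases}n^{-1/2},&|E|=k-1,\\ n^{-(p\wedge2)/d},&|E|\ge k,\end{cases}\qquad
R_n(G)\asymp\begin{cases}n^{-1},&|E|\le k,\\ n^{-(p\wedge2)/d},&|E|>k.\end{cases}$$
*When $|E|>k$, the lower bound also holds for weighted designs.*

When all pairs are compared, the rates are as follows.

| | two measures | three measures | four or more |
|---|---|---|---|
| i.i.d. designs | $n^{-1/2}$ | $n^{-(p\wedge2)/d}$ | $n^{-(p\wedge2)/d}$ |
| all designs | $n^{-1}$ | $n^{-1}$ | $n^{-(p\wedge2)/d}$ |

We also obtain results for fixed measures. For absolutely continuous families and nondegenerate smooth costs, Theorem 4 characterizes when an i.i.d. design can improve on $n^{-2/d}$. For $p>1$, Theorem 8 gives four fixed densities for which no weighted design can do so. All our lower bounds concern the plug-in estimator. Other estimators are of no interest in this formulation, since the measures are known to the designer.

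**Outline of the remainder of the paper.** Section 2 proves the $n^{-1}$ upper bound. Sections 3 and 4 contain the lower bounds for i.i.d. and weighted designs, and Section 4.3 completes the proof of Theorem 1. Two technical lemmas are proved in Appendices A and B.

### 1.3. Related Work

The rate $n^{-1/d}$ for $W_1$ goes back to Dudley (1969), and the case $p=2$ of (1) is due to Chizat et al. (2020). Later work treats supports of different complexity (Hundrieser, Staudt and Munk, 2024), unbounded supports (Staudt and Hundrieser, 2023), and vanishing separation (Kato and Wang, 2026). The minimax lower bounds of Niles-Weed and Rigollet (2022), Manole and Niles-Weed (2024), and Kato and Wang (2026) all concern independent i.i.d. samples.

Families whose optimal maps compose consistently are called compatible (Boissard, Le Gouic and Loubes, 2015; Panaretos and Zemel, 2020). Holonomy of optimal maps is studied by Abdelgalil and Georgiou (2026), and its linear form goes back to Ballantine (1968). Angel and Spinka (2019) and Li and Anantharam (2019) construct couplings of many measures which are approximately optimal for every pair. In our terminology these are designs of size one. We know of no earlier rates in $n$ for the best design.

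Several of our tools come from other subjects. The upper bound uses orbit segments, in the spirit of Rokhlin's lemma. Theorem 8(i) uses the solution of the Banach–Ruziewicz problem by Margulis (1980) and Sullivan (1981). Passing from a spectral gap on spheres to expansion in Euclidean space is a known idea (Boutonnet and Ioana, 2020; Grabowski, Máthé and Pikhurko, 2022), as is discretizing an action with a spectral gap (Vigolo, 2019). Theorem 8(ii) uses the H-tree layout from circuit design, and encodes linear equations by two flows in the spirit of Itai (1978).

### 1.4. Notation and Further Background

We write $B_{a,r}$ for the closed ball with center $a$ and radius $r$. Costs are continuous and symmetric.

By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a continuous $\psi$ on $\operatorname{supp}\nu$ such that, with $\varphi(x)=\min_{y\in\operatorname{supp}\nu}\{c(x,y)-\psi(y)\}$,
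$$\mathcal T_c(\mu,\nu)=\int\varphi\,d\mu+\int\psi\,d\nu .$$
We call $\bar c(x,y)=c(x,y)-\varphi(x)-\psi(y)\ge0$ a *reduced cost*. It vanishes on the support of every optimal coupling.

**Lemma 2.** *(i) A coupling concentrated on $\{\bar c=0\}$ is optimal between its own marginals.*

*(ii) If $\mathbb E\mu_n=\mu$ and $\mathbb E\nu_n=\nu$, then $\mathbb E\,\mathcal T_{\bar c}(\mu_n,\nu_n)=\mathbb E\,\mathcal T_c(\mu_n,\nu_n)-\mathcal T_c(\mu,\nu)$.*

Both statements follow from the identity $\mathcal T_{\bar c}(\rho,\rho')=\mathcal T_c(\rho,\rho')-\int\varphi\,d\rho-\int\psi\,d\rho'$. Note that an unbiased random measure almost surely gives no mass to a fixed null set of its mean.

## 2. Upper Bounds for Graphs with at Most One Cycle

Our upper bound requires no smoothness, and its constant does not depend on the dimension.

**Theorem 3.** *Assume $|E|\le k$. Let the measures $\mu^v$ be supported in a compact set $\mathcal X$, with $0\le c\le1$ on $\mathcal X^2$. For every $n$, there is a design such that almost surely*
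$$\max_{uv\in E}\big|\mathcal T_c(\mu_n^u,\mu_n^v)-\mathcal T_c(\mu^u,\mu^v)\big|\le\frac{5(k+2)^2}{n}.$$

This is an existence result, since the design is built from the optimal couplings. The proof uses the following theorem of Stromquist and Woodall (1985). Given $q$ nonatomic probability measures on an interval and $w\in[0,1]$, some union of at most $q$ intervals has mass $w$ under all of them.

### 2.1. Proof of Theorem 3

**Step 1: Unrolling the cycle.** Write $G$ as a spanning tree together with at most one further edge $u_0v_0$. By gluing, there is a law $P$ of tuples $z=((x^v)_{v\in V},x')$ under which $(x^u,x^v)$ is an optimal coupling for each tree edge, and $(x^{u_0},x')$ is an optimal coupling of $\mu^{u_0}$ and $\mu^{v_0}$. If $G$ is a tree, choose any $v_0$ and set $x'=x^{v_0}$.

Let $f_e(z)$ be the cost of the pair just associated with the edge $e$. Then $\int f_e\,dP$ is the population cost of that edge.

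Let $\Omega=\operatorname{supp}P$. Call a string $z_1,\dots,z_m$ in $\Omega$ *unbroken* if $x'_i=x_{i+1}^{v_0}$ for all $i<m$. Since $x'$ and $x^{v_0}$ have the same law, repeated gluing gives a random unbroken string of length $n$ whose entries all have law $P$.

Put $q=|E|+2$. Let $\mathcal A\subseteq\Omega^n$ be the compact set of strings which are concatenations of at most $3q^2$ unbroken strings and satisfy
$$\Big|\sum_{i=1}^nf_e(z_i)-n\int f_e\,dP\Big|\le2q^2\qquad\text{for all }e\in E.$$

**Step 2: Balancing.** We claim that for each continuous $g$ on $\Omega$, some string in $\mathcal A$ satisfies $\sum_ig(z_i)\ge n\int g\,dP$.

Let $F=(1,(f_e)_e,g)$. Apply Carathéodory's theorem to the random string of Step 1. It gives unbroken strings $(z_i^j)_{i\le n}$, $1\le j\le q$, and convex weights $w_j$ with
$$\sum_jw_j\sum_iF(z_i^j)=n\int F\,dP.$$
For each $j$, view the coordinates of $F(z_i^j)$ as step functions on $[0,n]$, and add constants to make them positive. The Stromquist–Woodall theorem gives a union $I_j$ of at most $q$ intervals such that the lengths $\theta_{ji}=|I_j\cap[i-1,i]|$ satisfy $\sum_i\theta_{ji}F(z_i^j)=w_j\sum_iF(z_i^j)$. Hence
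$$\sum_{j,i}\theta_{ji}F(z_i^j)=n\int F\,dP.$$

The entries with $\theta_{ji}=1$ form at most $q^2$ runs. At most $2q^2$ entries are fractional, and their sum is an integer $m$. Round up the $m$ fractional entries at which $g$ is largest, and round down the others. This selects exactly $n$ entries. It does not decrease the sum of $g$, and it changes each sum of $f_e$ by at most $2q^2$. The selected entries form the required string.

**Step 3: Conclusion.** The mean empirical measures of random elements of $\mathcal A$ form a convex and weakly compact set. By Step 2 and the Hahn–Banach theorem, this set contains $P$. Take a corresponding random string and permute its entries uniformly. Each entry then has law $P$, so we obtain a design.

On a tree edge, Lemma 2(i) shows that the empirical cost is $\frac1n\sum_if_e(z_i)$. The error is therefore at most $2q^2/n$. On the edge $u_0v_0$, the same would hold with $(x_i')$ in place of $(x_i^{v_0})$. These two lists agree as multisets except for at most $3q^2$ entries, so the error is at most $5q^2/n$. ∎

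## 3. Lower Bounds for I.I.D. Designs

In this section the measures are absolutely continuous and compactly supported, and the cost satisfies the following condition.

**(H)** We have $c(x,y)=h(x-y)$, where $h:\mathbb R^d\to\mathbb R_+$ is even, differentiable and strictly convex.

Let $U$ be the largest open set on which $h$ is twice continuously differentiable with positive definite Hessian. For $c_p$ with $p>1$, it contains $\mathbb R^d\setminus\{0\}$. For $p=2$, it is all of $\mathbb R^d$.

Under (H), the optimal coupling of $\mu^u$ and $\mu^v$ is unique and is induced by a map $T_{uv}$, with $T_{vu}=T_{uv}^{-1}$ almost everywhere (Gangbo and McCann, 1996). The *holonomy* of a closed walk $v_0,v_1,\dots,v_\ell=v_0$ is the $\mu^{v_0}$-preserving map
$$S=T_{v_{\ell-1}v_\ell}\circ\dots\circ T_{v_0v_1}.$$
The family is *compatible* on $G$ if every holonomy equals the identity almost everywhere.

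**Theorem 4.** *Assume (H). Let the $\mu^v$ be absolutely continuous and compactly supported, with $x-T_{uv}(x)\in U$ for $\mu^u$-almost every $x$ and every edge $uv$.*

*(i) If the family is compatible, some i.i.d. design has $\Delta_n\lesssim n^{-1/2}$.*

*(ii) Otherwise, there are $C,n_0>0$, depending on $h$, $G$ and the family, such that every i.i.d. design of size $n\ge n_0$ has $\Delta_n\ge Cn^{-2/d}$.*

No regularity of the densities or of the optimal maps is assumed. The same argument applies to paired observations from two measures. It shows that the optimal coupling is the only fixed pairing which improves on $n^{-2/d}$.

**Proposition 5.** *Let $\mu,\nu$ satisfy the assumptions of Theorem 4 for a single edge. If the pairs $(X_i,Y_i)$ are i.i.d. from a fixed nonoptimal coupling of $\mu$ and $\nu$, then*
$$\liminf_{n\to\infty}n^{2/d}\,\mathbb E\big[\mathcal T_c(\mu_n,\nu_n)-\mathcal T_c(\mu,\nu)\big]>0 .$$

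### 3.1. From Small Error to Approximate Invariance

The following pointwise stability estimate is proved in Appendix A.

**Lemma 6.** *Assume (H). Let $\mu,\nu$ be absolutely continuous and compactly supported, with optimal map $T$ and reduced cost $\bar c$. For $\mu$-almost every $x$ such that $x-T(x)\in U$, there is $L(x)<\infty$ with*
$$\|y'-T(x)\|^2\le L(x)\big(\|x'-x\|^2+\bar c(x',y')\big)$$
*for all $x'\in\operatorname{supp}\mu$ and $y'\in\operatorname{supp}\nu$.*

By continuity it suffices to test this inequality on a countable dense set, so $L$ may be taken measurable.

**Proposition 7.** *Assume (H), and let the $\mu^v$ be absolutely continuous and compactly supported. Let $S$ be the holonomy of a closed walk based at $v_0$. Let $A$ be a Borel set of points all of whose displacements along the walk lie in $U$. For every $\eta>0$, there are a Borel set $K\subseteq A$ with $\mu^{v_0}(A\setminus K)\le\eta$ and a constant $C$ with the following property.*

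*For every weighted design there is a random variable $\Xi\geq0$, with $\mathbb E\,\Xi\le C\Delta_n$, such that almost surely some $\gamma\in\Pi(\mu_n^{v_0},\mu_n^{v_0})$ satisfies*
$$\int_{K\times\mathbb R^d}\|x'-S(x)\|^2\,d\gamma(x,x')\le\Xi .$$

*Proof.* Let $\bar c_j$ be the reduced cost of the $j$th step. Apply Lemma 6 successively along the exact trajectory of $x_0$. For almost every $x_0\in A$, we obtain $L'(x_0)<\infty$ such that
$$\|x_\ell-S(x_0)\|^2\le L'(x_0)\sum_{j=1}^\ell\bar c_j(x_{j-1},x_j)\qquad\text{whenever }x_j\in\operatorname{supp}\mu^{v_j}.$$
Take $K=A\cap\{L'\le m\}$ with $m$ large. Glue optimal couplings of the measures $\mu_n^{v_j}$ along the walk, and let $\gamma$ be the law of the two endpoints. The claim then holds with
$$\Xi=m\sum_{j=1}^\ell\mathcal T_{\bar c_j}(\mu_n^{v_{j-1}},\mu_n^{v_j}),$$
whose mean is at most $m\ell\Delta_n$ by Lemma 2(ii). ∎

### 3.2. Proofs of Theorem 4 and Proposition 5

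If the family is compatible, draw an i.i.d. sample at one vertex and transport it along a spanning tree. Then $X_i^v=T_{uv}(X_i^u)$ almost surely on every edge. By Lemma 2(i), each empirical cost is a mean of bounded i.i.d. variables with the correct expectation. This proves Theorem 4(i).

For the lower bounds, let $(A_i,B_i,I_i)$ be i.i.d. triples, where $A_i$ and $B_i$ both have density $f$ and $I_i\in\{0,1\}$. Let $V_d$ be the volume of the unit ball. Conditionally on the first triple, the probability that $B_2,\dots,B_n$ all lie farther than $n^{-1/d}$ from $A_1$ converges almost surely to $e^{-V_df(A_1)}$, by Lebesgue differentiation. Fatou's lemma gives
$$\liminf_{n\to\infty}n^{2/d}\,\mathbb E\Big[I_1\min_{j\le n}\|B_j-A_1\|^2\Big]\ge\mathbb E\big[I_1\mathbf 1\{A_1\ne B_1\}e^{-V_df(A_1)}\big].\tag{3}$$

For Theorem 4(ii), let $S$ be a nontrivial holonomy. Choose $K$ in Proposition 7 so that $K\cap\{x:S(x)\ne x\}$ has positive mass. Writing $X_i=X_i^{v_0}$, we have
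$$\Xi\ge\frac1n\sum_{i=1}^n\mathbf 1_K(X_i)\min_j\|X_j-S(X_i)\|^2 .$$
The law of the right-hand side is the same for all i.i.d. designs. Apply (3) to the triples $(S(X_i),X_i,\mathbf 1_K(X_i))$.

For Proposition 5, choose $m$ such that $\mathbb P(L(X_1)\le m,\ Y_1\ne T(X_1))>0$. Lemma 6 with $x'=x$ gives
$$m\,\mathcal T_{\bar c}(\mu_n,\nu_n)\ge\frac1n\sum_{i=1}^n\mathbf 1\{L(X_i)\le m\}\min_j\|Y_j-T(X_i)\|^2 .$$
Now apply (3) and Lemma 2(ii). ∎

## 4. Lower Bounds for Weighted Designs

We now take $c=c_p$, and show that a second cycle removes all of the gain in Theorem 3.

**Theorem 8.** *Assume $d\ge5$ and $|E|>k$. The following hold with a constant $C>0$ depending only on $d,p,G$.*

*(i) If $p>1$, there are measures $\mu^v$ on the unit ball with bounded densities such that, for every $n$, every weighted design of size $n$ has $\Delta_n\ge Cn^{-2/d}$.*

*(ii) If $p\ge1$, then for every $n$ there are finitely supported measures $\mu^v$ on the unit ball such that every weighted design of size $n$ has $\Delta_n\ge Cn^{-p/d}$.*

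Any rule which discretizes measures using a shared random seed yields a weighted design when it is applied to four measures. This gives a consequence for the original two-sample problem.

**Corollary 9 (Common Random Numbers).** *Let $d\ge5$ and $p\ge1$. On one probability space, assign to each probability measure $\mu$ on the unit ball a random probability measure $\mu_n$, with at most $n$ atoms and mean $\mu$. Then, with a constant depending only on $d$ and $p$,*
$$\sup_{\mu,\nu}\mathbb E\big|W_p^p(\mu_n,\nu_n)-W_p^p(\mu,\nu)\big|\gtrsim n^{-(p\wedge2)/d}.$$

Both parts of Theorem 8 begin with the same reduction. Since $|E|>k$, the graph contains either three internally disjoint paths with common endpoints, or two cycles with at most one common vertex. As $G$ is simple and connected, it therefore contains a subgraph $G_0$ of the following form. There are two triangles, labeled $123$ and $124$. They either share the edge $12$, or have their vertices labeled $1$ joined by a path, possibly of length zero. Edges incident to a vertex labeled $1$ may be subdivided.

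It suffices to assign measures to $G_0$. By homogeneity of $c_p$, we may rescale them into the unit ball at the end.

### 4.1. Proof of Theorem 8(i)

We use the following result of Margulis (1980) and Sullivan (1981); see also Lubotzky (1994, Chapter 3). For $d\ge5$, there are a finite set $\mathcal R\subset SO(d)$ and a constant $C$ such that, under the uniform law on the unit sphere,
$$\operatorname{Var}(F)\le C\sum_{R\in\mathcal R}\|F\circ R^{-1}-F\|_{L^2}^2\qquad\text{for all }F\in L^2.\tag{4}$$
For $a\in\{0,e_1\}$ and $R\in\mathcal R$, write $R_a(x)=a+R(x-a)$. Let $\rho$ be uniform on $B_{0,10}$.

**Step 1: Rotating a ball by optimal maps.** For each pair $(a,R)$, we construct a finite chain of compactly supported measures with bounded densities which starts and ends at $\rho$. Its successive optimal maps will carry almost every $x\in B_{a,5}$ to $R_a(x)$, with nonzero displacement at every step.

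Take $a$ as the origin. A *stretch* is a linear map $x\mapsto x+t\langle e,x\rangle e$ with $\|e\|=1$, $t>-1$ and $t\ne0$. The group generated by stretches contains all positive definite matrices. It therefore contains the orthogonal polar factor of a product of two such matrices. For two noncommuting matrices acting in a given plane, this factor is a nontrivial rotation of that plane. Deforming one matrix to the identity gives an interval of angles. The group thus contains all plane rotations, and hence $SO(d)$.

Write $R=A_m\cdots A_1$ as a product of stretches. Choose $r\ge10$ such that every set $A_i\cdots A_1B_{0,10}$ lies in $B_{0,r}$. Let
$$F(x)=2x\quad(\|x\|\le5),\qquad F(x)=2rx\quad(\|x\|>5).$$
First apply $F$. Then apply $A_1,\dots,A_m$ in turn to the inner part of the measure, fixing the outer part, which lies outside $B_{0,10r}$. This restores the measure $F_\#\rho$. Finally, apply $F^{-1}$.

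The map $F$ is optimal. Indeed, it attains equality in $\|x-y\|\ge|\|x\|-\|y\||$, and it couples the radii monotonically. The same holds for $F^{-1}$. Using $\langle e,x\rangle$ in place of $\|x\|$ shows that each stretch is optimal on the inner part. Normalize its potentials there by $\max\psi=0$, so that $\varphi\le(2r)^p$, and extend both by zero to the outer part. The two parts are at distance at least $9r$, so the extended potentials are feasible and certify optimality of the whole step. On the inner part, displacements vanish only on null sets.

**Step 2: Packing the chains into four measures.** Number the steps of all these chains by $l=1,\dots,N/2$. Let $\rho_{2l-1}$ and $\rho_{2l}$ be the source and target of step $l$. We define two permutations of $\{1,\dots,N\}$.

- The permutation $\sigma$ sends $2l-1$ to $2l$. It sends $2l$ to the source index of the next step in the same chain, read cyclically.
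- The permutation $\tau$ cyclically permutes the initial indices of the chains, and fixes all other indices.

Thus $\rho_{\sigma(i)}=\rho_i$ for even $i$, and $\rho_{\tau(i)}=\rho_i$ for all $i$.

Put $y_i=ie_1$ and $\xi=\epsilon_1e_1+e_2$, and define
$$\kappa(w)=p\|w\|^{p-2}\langle w,\xi\rangle .$$
The numbers $\kappa(y_i)=p\epsilon_1i^{p-1}$ are strictly increasing. For small $\epsilon_1>0$, they lie in an open interval which is covered by the values of $\kappa$ on each segment $\{y_i+te_2:|t|\le1/4\}$.

For $\pi\in\{\sigma,\tau\}$, we may therefore choose $w_i^\pi$ on the $i$th segment so that
$$\kappa(w_i^\pi)<\kappa(w_j^\pi)\iff\pi(i)<\pi(j).$$
Since $\sigma$ is increasing on the odd indices, we may also arrange that $w_i^\sigma=y_i$ exactly when $i$ is odd, and that $w_i^\tau\ne y_i$ for all $i$.

Let $x_j=\epsilon_2j\xi$. For fixed $w\ne0$,
$$\|w-x_j\|^p=\|w\|^p-\epsilon_2j\kappa(w)+o(\epsilon_2).$$
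By the rearrangement inequality, for small $\epsilon_2$ the assignments $y_i\leftrightarrow x_i$ and $w_i^\pi\leftrightarrow x_{\pi(i)}$ are uniquely optimal. So is $y_i\leftrightarrow w_i^\pi$, which pairs nearest neighbors.

Let $[z;\lambda]$ be the law of $z+\epsilon_3Z$ for $Z\sim\lambda$, and set
$$\mu^1=\frac1N\sum_i[x_i;\rho_i],\qquad\mu^2=\frac1N\sum_i[y_i;\rho_i],$$
$$\mu^3=\frac1N\sum_i[w_i^\sigma;\rho_{\sigma(i)}],\qquad\mu^4=\frac1N\sum_i[w_i^\tau;\rho_{\tau(i)}].$$
For small $\epsilon_3$, the pieces of each measure are disjoint, and the above assignments remain uniquely optimal for any choice of one point per piece. Optimal couplings must then respect these assignments. Otherwise, Birkhoff's theorem would give a different assignment inside the support of an optimal coupling, contrary to Lemma 2(i).

By uniqueness, the optimal map from $\mu^2$ to $\mu^3$ acts on piece $2l-1$ as a rescaled copy of step $l$. On all other pieces, and along all other edges of the two triangles, the optimal maps are nonzero translations of the pieces. Thus the holonomy $S_\sigma$ of $1\to2\to3\to1$ advances each chain, while the holonomy $S_\tau$ of $1\to2\to4\to1$ translates the initial piece of each chain to that of the next.

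On subdivided edges of $G_0$, insert equally spaced displacement interpolants. They are mixtures of translated pieces, so they have bounded densities. Their natural couplings are optimal by the triangle inequality for $W_p$. If a path of positive length joins the triangles, translate the second triangle by a nonzero vector and interpolate along the path. These changes preserve both holonomies and introduce no zero displacements.

Use rescaled coordinates in which the initial piece of the first chain in $\mu^1$ is $\rho/N$. We can bring this piece to the start of any chain by a power of $S_\tau$, run through that chain by a power of $S_\sigma$, and return. Hence, for each $(a,R)$, some closed walk has holonomy $R_a$ almost everywhere on $B_{a,5}$, and the displacements of these points are all nonzero.

**Step 3: Concentrated functions are not nearly invariant.** Let $D=B_{2e_2,1}$. We claim that every bounded probability density $f$ satisfies
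$$\int_Df\lesssim|\{f>0\}|^{1/2}+\sum_{a,R}\int_{B_{a,4}}(f\circ R_a^{-1}-f)_+,\tag{5}$$
where $|\cdot|$ denotes volume and the constant depends only on $d$.

Apply (4) to the indicators of $\{F>t\}$ and integrate over $t$. This gives
$$\|F-\mathbb EF\|_{L^1}\lesssim\sum_R\|F\circ R^{-1}-F\|_{L^1}.$$
Let $f_a$ be the average of $f$ over spheres centered at $a$. Integrating over the radii,
$$\int_{B_{a,4}}|f-f_a|\lesssim\sum_R\int_{B_{a,4}}|f\circ R_a^{-1}-f|=2\sum_R\int_{B_{a,4}}(f\circ R_a^{-1}-f)_+ .$$

On $D$, the functions $\|x\|$ and $\|x-e_1\|$ take values in $[1,4]$ and have linearly independent gradients. Their joint distribution under Lebesgue measure on $D$ therefore has a bounded density. The radial profiles of $f_0$ and $f_{e_1}$ have bounded integrals over $[1,4]$, so $\int_Df_0f_{e_1}\lesssim1$. Finally,
$$f\le\mathbf 1\{f>0\}\sqrt{f_0f_{e_1}}+|f-f_0|+|f-f_{e_1}|.$$
Integrating over $D$ and applying the Cauchy–Schwarz inequality proves (5).

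**Step 4: Conclusion.** Given a weighted design, let $f=\mu_n^1\star\chi_\delta$, where $\chi_\delta$ is the uniform density on $B_{0,\delta}$ and $\delta\le1/2$. Then
$$|\{f>0\}|\lesssim n\delta^d,\qquad\int_Df\ge\mu_n^1(B_{2e_2,1/2}).$$

Fix $(a,R)$ and $\eta>0$. Apply Proposition 7 to the walk from Step 2, with $A$ equal to $B_{a,5}$ minus the exceptional null set. For $z\in B_{a,4}$,
$$f(R_a^{-1}z)-f(z)\le\int_{B_{a,5}\times\mathbb R^d}\big[\chi_\delta(z-R_ax)-\chi_\delta(z-x')\big]\,d\gamma(x,x').$$
Since $\|\chi_\delta(\cdot-y)-\chi_\delta(\cdot-y')\|_{L^1}\lesssim\|y-y'\|/\delta$, it follows that
$$\int_{B_{a,4}}(f\circ R_a^{-1}-f)_+\lesssim\mu_n^1(B_{a,5}\setminus K)+\delta^{-1}\Xi^{1/2}.$$
Taking expectations in (5) gives
$$\mu^1(B_{2e_2,1/2})\le C_1(n\delta^d)^{1/2}+C_1\eta+C_\eta\delta^{-1}\Delta_n^{1/2},$$
where $C_1$ depends only on $d$. The left-hand side is a positive constant. Take $\delta=tn^{-1/d}$, with $t$ and $\eta$ so small that the first two terms sum to at most half of it. We obtain $\Delta_n\gtrsim n^{-2/d}$. ∎

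### 4.2. Proof of Theorem 8(ii)

When $p<2$, the quadratic stability used above is too weak to give $n^{-p/d}$. We instead use the two triangles to impose linear equations on the masses of atoms. The equations will force at least $2n$ atoms to have equal mass.

**Step 1: A tree in $\mathbb R^d$.** Read the indices of the basis vectors modulo $d$, and let $g_s=2^{3s/(4d)}$. Starting from $\mathsf T_0=\{0\}$, define
$$b_s=\max_{z\in\mathsf T_{s-1}}|\langle z,e_s\rangle|,\qquad t_s=b_s+g_s,$$
$$\mathsf T_s=[-t_se_s,t_se_s]\cup(\mathsf T_{s-1}+t_se_s)\cup(\mathsf T_{s-1}-t_se_s).$$
Since $b_{s+d}=2b_s+g_s$, we have $t_s\lesssim2^{s/d}$. Choose $H$ with $2n\le2^H<4n$. The tree $\mathsf T_H$, rooted at zero, has $2^H$ leaves and diameter $O(n^{1/d})$.

The two halves of each copy of the segment added at stage $s$ are the *arms of level $s$*. Divide each into equal *links* of length between $g_s/5$ and $g_s/4$. Endpoints of links are called *sites*, and $s(v)$ denotes the largest level of a link at the site $v$. The links at $v$ are parallel to the plane $P_v=\operatorname{span}(e_{s(v)-1},e_{s(v)})$.

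A *node* is a pair $i=(v,u)$, where $u\in P_v$ is a unit vector of one of two types. It is either the direction of a link leaving $v$, in which case $i$ is a *port* of that link, or one of the two *auxiliary* directions $(e_{s(v)}\pm e_{s(v)-1})/\sqrt2$. Write $g(i)=g_{s(v)}$.

Let $J$ be the linear isometry with $Je_m=e_{m+2}$, so that $JP_v\perp P_v$. Set
$$r_v=\epsilon g_{s(v)},\qquad x_i=v+r_vu,\qquad y_i=v+r_v(u+Ju).$$
Say that a point $z$ *selects* $x_i$ if
$$\|z-x_j\|\ge\|z-x_i\|+c_0\,(g(i)\vee g(j))\qquad\text{for all }j\ne i.$$
Selection among the points $y_i$ is defined in the same way. The following is proved in Appendix B.

**Lemma 10.** *There are $\epsilon,c_0>0$, independent of $H$, with the following properties. Both $x_i$ and $y_i$ select $x_i$. If $i,j$ are nodes at the same site, or the two ports of a link, then some point $z_{ij}$ within distance $O(g(i))$ of $x_i$ selects both $y_i$ and $x_j$.*

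**Step 2: Two circulations.** A site at which two arms of level $s$ meet an arm of level $s+1$ is called *doubling*, unless $2d$ divides $s$. We draw directed arcs of two colors between nodes.

- Red arcs join, in both directions, the two ports of each link and the two auxiliary nodes of each site.
- At a site which is not doubling, blue arcs form one directed cycle through all its nodes.
- At a doubling site, let $o$ be the port toward the root, $i,j$ the other ports, and $a,b$ the auxiliary nodes. Blue arcs form the cycles $o\to i\to a\to o$ and $o\to j\to b\to o$.

Give the nodes at leaves weight one. Keep the weight constant across links and within sites, except that the port $o$ of a doubling site has twice the weight of the other nodes there. Call these weights $\omega_i$, and give each arc the smaller weight of its two ends. For each color, the inflow and the outflow at $i$ then both equal $\omega_i$.

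At a site with $s(v)=s$, we have $\omega_i\asymp2^{s-s/(2d)}$. There are $O(2^{H-s}2^{s/(4d)})$ such sites. Therefore
$$Z:=\sum_i\omega_i\lesssim2^H\sum_{s\ge1}2^{-s/(4d)}\lesssim2^H,\qquad\frac{2^{s(v)}}{\omega_i}\lesssim g(i).\tag{6}$$

Let $\mu^1$ and $\mu^2$ put mass $\omega_i/Z$ at $x_i$ and $y_i$ respectively. For each blue arc $i\to j$, let $\mu^3$ put its weight divided by $Z$ at $z_{ij}$. Define $\mu^4$ in the same way from the red arcs. Assign $\mu^1$ to all unlabeled vertices of $G_0$.

**Step 3: Approximate conservation.** On every edge of $G_0$, selection defines a nearest-neighbor map which pushes one of the two measures onto the other. The cost to the selected atom, together with the zero function, is therefore a pair of optimal potentials. Since $p\geq1$ and $g(i)\geq1$, the reduced cost of sending mass to atom $j$ instead of the selected atom $i$ is $\gtrsim g(i)+g(j)$. Hence, if $\lambda,\lambda'$ are the design measures at the two ends of the edge,
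$$\sum_ig(i)\,\big|\lambda(\text{points selecting atom }i)-\lambda'(\text{atom }i)\big|\lesssim\mathcal T_{\bar c}(\lambda,\lambda').$$
Let $\Xi$ be the sum of the right-hand sides over the edges of $G_0$. By Lemma 2(ii), $\mathbb E\,\Xi\le\Delta_n$.

Let $m_i=\mu_n^1(\{x_i\})$ at a fixed vertex labeled $1$, and regard $\mu_n^3$ and $\mu_n^4$ as blue and red flows. By the triangle inequality along $G_0$, there are numbers $\eta_i\geq0$ such that the inflow and outflow of each color at $i$ are within $\eta_i$ of $m_i$, and
$$\sum_ig(i)\eta_i\lesssim\Xi.\tag{7}$$

If all $\eta_i$ vanished, the red arcs would give equal masses to the two ports of each link, and to the two auxiliary nodes of each site. The blue arcs would give equal masses to all nodes of a site which is not doubling. At a doubling site they would give $m_i=m_a$, $m_j=m_b$ and $m_o=m_i+m_j$. In general, each of these identities holds up to the sum of the errors at the nodes involved. Thus, for nodes $i,j$ at one site, or ports of one link,
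$$\Big|\frac{m_i}{\omega_i}-\frac{m_j}{\omega_j}\Big|\lesssim\frac1{\omega_i}\sum_l\eta_l,\tag{8}$$
where $l$ runs over the nodes at the sites of $i$ and $j$.

**Step 4: Conclusion.** Let $\mathcal L$ contain one node from each leaf, and let $\bar m$ be the value of $m_i/\omega_i$ at a fixed node of the root. Sum (8) along the path from each leaf to the root. A site $v$ lies on at most $2^{s(v)}$ of these paths, so (6) and (7) give
$$\sum_{i\in\mathcal L}|m_i-\bar m|\lesssim\Xi .$$
At least half of the masses $m_i$, $i\in\mathcal L$, vanish, because $2^H\ge2n$. Hence $2^H\bar m\lesssim\Xi$, and then $\sum_{i\in\mathcal L}m_i\lesssim\Xi$. Taking expectations,
$$\Delta_n\gtrsim2^H/Z\gtrsim1 .$$
Rescaling the supports into the unit ball multiplies all costs by a factor $\gtrsim n^{-p/d}$. ∎

### 4.3. Proof of Theorem 1

Independent samples give the upper bound (1) for every graph. Theorem 3 gives $R_n(G)\lesssim n^{-1}$ when $|E|\le k$. On a tree, glue optimal couplings and draw i.i.d. tuples. Lemma 2(i) then gives $R_n^{\rm iid}(G)\lesssim n^{-1/2}$.

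For the dimension-free lower bounds, place $\delta_0$ and $(1-t)\delta_0+t\delta_{e_1}$ at the ends of an edge. The population cost is $t$, and the empirical cost is the fraction of points equal to $e_1$. Taking $t=1/2$ gives $R_n^{\rm iid}(G)\gtrsim n^{-1/2}$. Taking $t=1/(2n)$ gives $R_n(G)\ge1/(2n)$.

Suppose that $G$ has a cycle. For $p\le2$, the lower bound on $R_n^{\rm iid}(G)$ is (2). For $p>2$, take $u_j$ as in Section 1.1, and let $\mu^j$ be uniform on two balls of the same small radius centered at $\pm u_j/2$. Adjacent supports are disjoint. Optimal maps match balls of equal sign, since exchanging the targets of two crossing pairs would lower the cost. The holonomy therefore exchanges the two balls, and Theorem 4(ii), applied to the cycle, gives the order $n^{-2/d}$ for large $n$. The remaining values of $n$ are covered by the bound $n^{-1/2}$.

Finally, when $|E|>k$, apply Theorem 8(ii) for $p\le2$ and Theorem 8(i) for $p>2$. ∎

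## Appendix A. Omitted Proofs from Section 3

### A.1. Proof of Lemma 6

The potential $\varphi$ is locally Lipschitz on $\mathbb R^d$. Suppose it is differentiable at $x$. Then $\bar c(x,y)=0$ implies $\nabla h(x-y)=\nabla\varphi(x)$. By strict convexity there is exactly one such $y$, and it equals $T(x)$ for $\mu$-almost every $x$.

Suppose also that $x-y\in U$. Choose open balls $N\ni x$ and $N'\ni y$ with $\overline{N-N'}\subset U$. By compactness and uniqueness of $y$, we may shrink $N$ so that, on $N$, the minimum defining $\varphi$ is attained in $N'$. Thus $\varphi$ is semiconcave on $N$. Countably many such balls cover all the points $x$ under consideration. By Alexandrov's theorem, $\varphi$ has a second-order expansion at almost all of these points. Fix one of them.

Let $y'\in N'\cap\operatorname{supp}\nu$, and put $w=\nabla h(x-y')-\nabla h(x-y)$. There is a constant $M$, independent of $y'$, such that for all small $u$,
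$$0\le\bar c(x+u,y')\le\bar c(x,y')+\langle w,u\rangle+M\|u\|^2 .$$
Take $u=-tw$, with $t>0$ small and independent of $y'$. Since $h$ is strongly convex on $N-N'$,
$$\bar c(x,y')\ge\frac t2\|w\|^2\ge c_1\|y'-y\|^2 .$$
On the other hand, for $x'\in N$,
$$\begin{aligned}\bar c(x,y')&\le\bar c(x,y')+\bar c(x',y)\\&=\bar c(x',y')+h(x-y')+h(x'-y)-h(x-y)-h(x'-y')\\&\le\bar c(x',y')+C\|x-x'\|\,\|y-y'\| .\end{aligned}$$
The two displays and Young's inequality prove the claim for $(x',y')\in N\times N'$.

The rest of $\operatorname{supp}\mu\times\operatorname{supp}\nu$ is compact. There, $\|x'-x\|^2+\bar c(x',y')$ is continuous and positive, while $\|y'-y\|$ is bounded. Enlarging $L(x)$ completes the proof. ∎

## Appendix B. Omitted Proofs from Section 4

### B.1. Proof of Lemma 10

*Separation.* Two disjoint arms are at distance at least $g_s/2$, where $s$ is the larger of their levels. To see this, consider the arm $[0,t_se_s]$ in a copy of $\mathsf T_s$. Other copies of $\mathsf T_s$ are at distance at least $2g_{s+1}$. The set $\mathsf T_{s-1}-t_se_s$ is at distance at least $g_s$. The copies of $\mathsf T_{s-2}$ inside $\mathsf T_s$ satisfy $|\langle z,e_{s-1}\rangle|\ge g_{s-1}\ge g_s/2$. All remaining arms of level at most $s$ meet the given arm.

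Distinct arms which meet share an endpoint, are opposite or perpendicular, and differ in level by at most one. It follows that distinct sites satisfy
$$\|v-v'\|\ge\tfrac1{10}\big(g_{s(v)}\vee g_{s(v')}\big).\tag{9}$$
Moreover, if a link of level $s$ has length $\ell$ and midpoint $m$, every site $v''$ other than its endpoints satisfies
$$\|v''-m\|\ge\big(\ell^2/4+g_s^2/100\big)^{1/2}\ge0.64\,\ell.\tag{10}$$

Below, $\epsilon$ is a small absolute constant, and $c_0$ is chosen after $\epsilon$. Distinct node directions at one site have inner product at most $1/\sqrt2$. We also use that, among distances of size $O(g)$, a gap of order $g^2$ between the squares gives a gap of order $g$ between the distances.

*Nodes at one site.* All points $x_l$ at a site $v$ are equidistant from $v$, and so are all points $y_l$. The nearest of them to $z$ is therefore the one whose offset from $v$ has the largest inner product with $z-v$. For $i=(v,u)$ and $j=(v,u')$, set
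$$z_{ij}=v+r_v\big(u'+J(u-u')\big).$$
For every $u''\in P_v$,
$$\langle z_{ij}-v,u''\rangle=r_v\langle u',u''\rangle,\qquad\langle z_{ij}-v,u''+Ju''\rangle=r_v\langle u,u''\rangle .$$
Among the nodes at $v$, the nearest points are thus $x_j$ and $y_i$, with a gap of order $r_v$. Likewise $\langle x_i-v,u''\rangle=\langle y_i-v,u''\rangle=r_v\langle u,u''\rangle$, which gives the corresponding statement for $x_i$ and $y_i$.

All these points lie within $3r_v$ of $v$. By (9), the points of any other site $v''$ are at distance at least $(1-O(\epsilon))\|v-v''\|$ from them. This gives the required gaps.

*Ports of a link.* Let the link join $v$ to $v'=v+\ell u$, with ports $i=(v,u)$ and $j=(v',-u)$. Write $r=r_v$, $r'=r_{v'}$ and $b=\ell/100$, and set
$$z=z_{ij}=\frac{x_i+x_j}2+\frac{b(r+r')}{2(\ell-r-r')}\,u+bJu .$$
Here $r,r'\asymp\epsilon\ell$. Direct calculation gives
$$\|z-x_i\|^2-\|z-x_j\|^2=b(r+r'),$$
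$$\|z-y_j\|^2-\|z-y_i\|^2=(b-r+r')(r+r').$$
Both quantities are $\gtrsim\epsilon\ell^2$. Between the two ports, $z$ therefore prefers $x_j$ and $y_i$.

Next, $z-v=Au+bJu$ with $A=\ell/2+O(\epsilon\ell)$. For $u''\in P_v$, its inner products with $u''$ and $u''+Ju''$ are $A\langle u,u''\rangle$ and $(A+b)\langle u,u''\rangle$. So the port $i$ is preferred to every other node at $v$, with a gap $\gtrsim\epsilon\ell^2$ in squared distance. The same calculation applies to the port $j$ at $v'$.

Finally, let $v''$ be any other site. By (9), $r_{v''}\le20\epsilon\|v''-m\|$. Since $\|z-m\|\le0.02\,\ell$, inequality (10) shows that the points of $v''$ are at distance at least $0.95\|v''-m\|$ from $z$, for small $\epsilon$. The preferred points are at distance at most $0.52\,\ell\le0.82\|v''-m\|$. By (9), the difference is at least a constant multiple of $g(i)\vee g(j)\vee g_{s(v'')}$. ∎
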